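# A Short Proof of Asymptotic Optimality for Linear Best Feasible Arm Identification with Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Tan (2025) proposed BLFAIPS, an algorithm that searches for the best feasible arm of a linear bandit by playing a posterior sampler against AdaHedge. Their main theorem states that its posterior error probability decays almost surely with exponent at least $\Gamma$, the max–min hardness of the instance. We give a short, self-contained proof for the same algorithm. It rests on two observations. Consecutive AdaHedge weights become close. Against such an opponent, one application of Jensen's inequality bounds the sampler's loss by a telescoping sum. The only limit theorem used is the strong law for martingales. The proof allows any constant inflation of the posterior, including none, and gives the exact exponent on nondegenerate instances. We also make explicit a support condition that the original argument uses tacitly, and show that the theorem is false without it.

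## 1 Introduction

An experimenter must often choose the most effective option among those whose cost is acceptable, while learning both effect and cost from noisy trials. In the linear model, each option is a vector in $\mathbb R^d$, and its mean reward and mean cost are unknown linear functions of that vector. Bian and Tan (2025) designed BLFAIPS for this problem. The subject of this paper is their central result, Theorem 4.3, which gives the algorithm's error exponent.

### 1.1 Regret Minimization

The exponent is the value of a zero-sum game. A max-learner distributes the measurements, and a min-learner proposes parameters under which the answer would be different. If both have sublinear regret, their average payoff approaches the value of the game (Freund and Schapire, 1999).

The difficulty lies with the min-learner. In BLFAIPS it samples from exponential weights with a *constant* learning rate $\eta$, and such a learner can have linear regret. In the standard example, two actions have losses that alternate between $(1,0)$ and $(0,1)$. In every two rounds the learner pays $\frac12+\frac1{1+e^{-\eta}}>1$ in expectation, whereas each action pays $1$. We exclude this behavior by showing that the max-learner changes slowly.

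### 1.2 Fixed Budget Best Arm Identification

After $T$ measurements, the algorithm draws a parameter from the posterior and recommends the best feasible arm for that parameter. As in Bian and Tan's theorem, the error probability is taken over this final draw, conditionally on the data. It is therefore a random variable, and we study its almost sure decay. This differs from the frequentist error probability, which also averages over the data.

### 1.3 Related Work

**Posterior Convergence.** Russo (2016) characterized optimal posterior exponents in best arm identification through a Laplace principle. Our Lemma 5.2 is a version of that principle.

**Game-Based Sampling Rules.** Degenne et al. (2019) solved pure exploration problems with pairs of no-regret learners. Li et al. (2024) introduced the posterior-sampling min-learner and its interpretation as exponential weights, with a learning rate tuned to the horizon. Kone et al. (2025) paired an inflated posterior with AdaHedge (de Rooij et al., 2014). Kone and Jamieson (2026) treat Markov decision processes with a polynomially decreasing learning rate. We keep the two-player outline common to these works.

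**Constrained Best Arm Identification.** The only earlier argument for the theorem that we know is that of Bian and Tan. It has six good-event lemmas, and nine further lemmas control a six-term decomposition of the duality gap. It also uses a minimax theorem, a covering of the simplex, the confidence ellipsoids of Abbasi-Yadkori et al. (2011), and lemmas of Li et al. and Kone et al.

We could not justify one step of that argument. In the estimate of the term called $F_5$, a quantity $\log\mathbb E e^{-f(\theta)}$ is bounded above by $-\mathbb Ef(\theta)$ plus small terms, on the grounds that $e^{-f}$ is concave. Concavity gives only the weaker bound $-f(\mathbb E\theta)$. Our Lemma 5.5 obtains the required estimate in another way.

**Following the Leader.** Our key inequality is an $h$-step, smoothed form of the "be the leader" inequality (Kalai and Vempala, 2005). A related principle is that fictitious play has no regret when it switches actions rarely (Fudenberg and Levine, 1995; Monderer et al., 1997). Here we need no control of the min-learner's switches, because we use the slow movement of its opponent instead.

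### 1.4 Main Contributions

1. We prove the theorem from five short lemmas, all proved here. The outside tools are the martingale strong law, Jensen's and Pinsker's inequalities, and Hoeffding's lemma.
2. We show that the sampler's learning rate can be any constant $\eta>0$. The original analysis ties it to the radii of the parameter sets.
3. We identify the exact exponent on nondegenerate instances, without assuming convex parameter sets.

## 2 Problem Setup

Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be finite sets of training and testing arms. Put $K=|\mathcal X|$, and assume $|\mathcal Z|\ge2$, since otherwise no error is possible. In round $t$ the learner picks $X_t\in\mathcal X$ and observes
$$
Y_t^{\mathrm r}=\langle\theta^{\mathrm r},X_t\rangle+\epsilon_t,\qquad
Y_t^{\mathrm c}=\langle\theta^{\mathrm c},X_t\rangle+\xi_t. \tag{1}
$$
The noises $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\xi_t\sim\mathcal N(0,\gamma^2)$ are independent of each other and of everything that precedes them. The unknown parameter is $\theta^*=(\theta^{\mathrm r},\theta^{\mathrm c})\in\Theta=\Theta^{\mathrm r}\times\Theta^{\mathrm c}$.

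Fix a known threshold $\tau$. Under a parameter $\theta=(u,v)\in\mathbb R^{2d}$, an arm $z\in\mathcal Z$ is *feasible* if $\langle v,z\rangle\le\tau$. A *best feasible arm* maximizes $\langle u,z\rangle$ among the feasible arms. Define
$$
\mathrm{Alt}(z)=\{\theta\in\mathbb R^{2d}: z\text{ is not the unique best feasible arm under }\theta\},\qquad
\overline\Theta_z=\Theta\cap\mathrm{Alt}(z).
$$

**Assumption 2.1.** The sets $\Theta^{\mathrm r}$ and $\Theta^{\mathrm c}$ are compact and have nonempty interiors.

**Assumption 2.2.** There is a unique best feasible arm $z^*$ under $\theta^*$, and $\mathcal Z\subset\operatorname{span}\mathcal X$.

**Assumption 2.3.** Every neighborhood of $\theta^*$ meets $\Theta$ in a set of positive volume.

The first two are the assumptions of Bian and Tan, whose bound on the arms is automatic for finite sets. The third says that $\theta^*$ is in the support of the prior. It holds whenever $\Theta$ is the closure of its interior, and in particular when $\Theta$ is convex. Bian and Tan use it tacitly when they apply to $\Theta$ a Laplace approximation stated for open sets. Appendix B shows that their theorem fails if it is omitted.

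**Notations.** We write $|\cdot|$ for the Euclidean norm, $\Delta_{\mathcal X}$ for the probability simplex, $e_x$ for its vertices, and $A(w)=\sum_xw_xxx^\top$. For a Borel set $B\subset\Theta$, let $\operatorname{supp}B$ be the set of points all of whose neighborhoods meet $B$ in positive volume. It is a compact subset of the closure of $B$, and it contains almost every point of $B$. Finally, $D(\theta)\in\mathbb R^K$ is the vector of divergences
$$
D_x(u,v)=\frac{\langle u-\theta^{\mathrm r},x\rangle^2}{2\sigma^2}+\frac{\langle v-\theta^{\mathrm c},x\rangle^2}{2\gamma^2},\qquad x\in\mathcal X.
$$

## 3 The BLFAIPS Algorithm

**Initialization.** Fix $\eta>0$. Bian and Tan prescribe a particular value, which will play no role. Let $\lambda^G\in\Delta_{\mathcal X}$ be a G-optimal design. We use only that the arms to which it gives positive weight span $\operatorname{span}\mathcal X$. The ridge estimates are
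$$
V_t=I+\sum_{s\le t}X_sX_s^\top,\qquad
\hat\theta^{\mathrm r}_{t+1}=V_t^{-1}\sum_{s\le t}Y^{\mathrm r}_sX_s,\qquad
\hat\theta^{\mathrm c}_{t+1}=V_t^{-1}\sum_{s\le t}Y^{\mathrm c}_sX_s,
$$
and $\hat\theta_1$ is arbitrary.

**Min-learner.** In round $t$, let $\hat z_t$ be a best feasible arm under $\hat\theta_t=(\hat\theta_t^{\mathrm r},\hat\theta_t^{\mathrm c})$, or a uniformly random arm if none is feasible. Draw
$$
\theta_t=(u_t,v_t)\sim\mathcal N\big(\hat\theta_t^{\mathrm r},\eta^{-1}\sigma^2V_{t-1}^{-1}\big)\otimes\mathcal N\big(\hat\theta_t^{\mathrm c},\eta^{-1}\gamma^2V_{t-1}^{-1}\big)\ \Big|\ \overline\Theta_{\hat z_t}.
$$
If the conditioning set has volume zero, take any fixed point of $\Theta$ instead.

**Max-learner.** Pull $X_t\sim\tilde\lambda_t=(1-t^{-1/4})\lambda_t+t^{-1/4}\lambda^G$. The weights $\lambda_t$ are those of AdaHedge with gains
$$
g_{t,x}=\frac{\langle u_t-\hat\theta_t^{\mathrm r},x\rangle^2}{\sigma^2}+\frac{\langle v_t-\hat\theta_t^{\mathrm c},x\rangle^2}{\gamma^2}.
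$$
Explicitly, put $G_t=\sum_{s\le t}g_s$ and $\Delta_t=\sum_{s\le t}\delta_s$, where
$$
a_t=\frac{\log K}{\Delta_{t-1}},\qquad
\lambda_{t,x}\propto e^{a_tG_{t-1,x}},\qquad
\delta_t=\frac1{a_t}\log\sum_x\lambda_{t,x}e^{a_tg_{t,x}}-\langle\lambda_t,g_t\rangle\ge0. \tag{2}
$$
As long as $\Delta_{t-1}=0$, the limiting rule for $a_t=\infty$ applies: $\lambda_t$ is uniform and $\delta_t=\max_xg_{t,x}-\langle\lambda_t,g_t\rangle$.

**Recommendation.** After round $T$, draw a parameter from
$$
p_{T+1}=\mathcal N\big(\hat\theta_{T+1}^{\mathrm r},\sigma^2V_T^{-1}\big)\otimes\mathcal N\big(\hat\theta_{T+1}^{\mathrm c},\gamma^2V_T^{-1}\big)\ \Big|\ \Theta.
$$
Output its best feasible arm, or a uniformly random arm if none is feasible. Let $P_T$ be the probability, given the data, that the output is not $z^*$. The sampling rule does not depend on $T$, so a single run defines the whole sequence $(P_T)$.

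**Reading of the pseudocode.** Where Bian and Tan's pseudocode differs from their text and analysis, we follow the latter. Thus the observations obey (1), the mixture $\tilde\lambda_t$ does not overwrite $\lambda_t$, and the output uses the final posterior draw. Likewise, (2) is the AdaHedge of de Rooij et al. (2014), whose regret bound they invoke. Their printed multiplicative update, started at an infinite rate, would confine $\lambda_t$ forever to the maximizers of $g_1$.

## 4 Theoretical Guarantees

For $B\subset\mathbb R^{2d}$, put $\Gamma(B)=\sup_{w\in\Delta_{\mathcal X}}\inf_{\theta\in B}\langle w,D(\theta)\rangle$, with $\inf\emptyset=\infty$. Let $S=\operatorname{supp}\overline\Theta_{z^*}$. Since $D$ is continuous,
$$
\Gamma:=\Gamma(\mathrm{Alt}(z^*))\ \le\ \Gamma_\Theta:=\Gamma(\overline\Theta_{z^*})\ \le\ \Gamma_*:=\Gamma(S).
$$
The last two are equal when $\overline\Theta_{z^*}$ lies in the closure of its interior.

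The constant $\Gamma$ is the hardness term of Bian and Tan. Indeed, $\mathrm{Alt}(z^*)$ is the union of $\{\langle v,z^*\rangle>\tau\}$ and the sets $\{\langle u,z-z^*\rangle\ge0,\ \langle v,z\rangle\le\tau\}$ for $z\ne z^*$. On each piece the minimization separates in $u$ and $v$. The formula for the distance to a half-space then gives their explicit expression
$$
\Gamma=\sup_w\min\left\{\frac{(\tau-\langle\theta^{\mathrm c},z^*\rangle)^2}{2\gamma^2\|z^*\|^2_{A(w)^{-1}}},\ \min_{z\ne z^*}\left[\frac{\langle\theta^{\mathrm r},z^*-z\rangle_+^2}{2\sigma^2\|z-z^*\|^2_{A(w)^{-1}}}+\frac{(\langle\theta^{\mathrm c},z\rangle-\tau)_+^2}{2\gamma^2\|z\|^2_{A(w)^{-1}}}\right]\right\},
$$
whenever the fractions are defined. Here $\|y\|_{A^{-1}}^2=y^\top A^{-1}y$ on the range of $A$, and it is infinite elsewhere. We use only the variational form.

### 4.1 Lower Bound

The following bound is a by-product of the proof.

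**Theorem 4.1.** *Under Assumptions 2.1–2.3, any sampling rule combined with the recommendation of Section 3 satisfies, almost surely,*
$$
\limsup_{T\to\infty}-\frac1T\log P_T\le\Gamma_*.
$$

### 4.2 Upper Bound

**Theorem 4.2.** *Under Assumptions 2.1–2.3, BLFAIPS with any $\eta>0$ satisfies, almost surely,*
$$
\liminf_{T\to\infty}-\frac1T\log P_T\ge\Gamma. \tag{3}
$$
*If the instance is nondegenerate, meaning that $\theta^*$ is not in the closure of $\mathrm{Alt}(z^*)$, then almost surely*
$$
\lim_{T\to\infty}-\frac1T\log P_T=\Gamma_*\ge\Gamma_\Theta. \tag{4}
$$

Inequality (3) is Theorem 4.3 of Bian and Tan. Their proof works with $\Gamma_\Theta$ and divides by $\min_z|\tau-\langle\theta^{\mathrm c},z\rangle|$. When this gap is positive, the instance is nondegenerate, so (4) covers that form of the result as well.

## 5 Proof of Theorem 4.2

We state five lemmas and deduce both theorems from them. The lemmas are proved in Appendix A. All $o(\cdot)$ and $O(\cdot)$ terms refer to a fixed sample path.

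Let $\mathcal F_t$ be generated by the first $t$ rounds together with $\hat z_{t+1}$. For a general sampling rule, $\tilde\lambda_t$ denotes the conditional law of $X_t$ given the past. Consider the penalized and centered negative log-likelihood
$$
L_t(u,v)=\frac{|u|^2+\sum_{s\le t}\big[(Y^{\mathrm r}_s-\langle u,X_s\rangle)^2-\epsilon_s^2\big]}{2\sigma^2}
+\frac{|v|^2+\sum_{s\le t}\big[(Y^{\mathrm c}_s-\langle v,X_s\rangle)^2-\xi_s^2\big]}{2\gamma^2}.
$$
Completing the square shows two things. The density of $p_{T+1}$ is proportional to $e^{-L_T}$ on $\Theta$. For $t\ge1$, the conditional density of $\theta_{t+1}$ is proportional to $e^{-\eta L_t}$ on $\overline\Theta_{\hat z_{t+1}}$. Substituting (1) instead gives
$$
L_t(\theta)=L_0(\theta)+\sum_{s\le t}\langle\tilde\lambda_s,D(\theta)\rangle+\langle M_t,\varphi(\theta)\rangle, \tag{5}
$$
where
$$
M_t=\sum_{s\le t}\Big(e_{X_s}-\tilde\lambda_s,\ \frac{\epsilon_sX_s}{\sigma^2},\ \frac{\xi_sX_s}{\gamma^2}\Big),\qquad
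\varphi(u,v)=\big(D(u,v),\ \theta^{\mathrm r}-u,\ \theta^{\mathrm c}-v\big).
$$
The process $M_t$ is a martingale in $\mathbb R^{K+2d}$, and $C=\max_\Theta|\varphi|$ is finite.

**Lemma 5.1 (Noise).** *There is a constant $c$ such that, for any sampling rule, almost surely $|M_T|=o(T^{3/4})$ and, for every integer $h\ge1$,*
$$
\sum_{t=h}^T|M_t-M_{t-h}|\le c\sqrt h\,T+o(T).
$$

By (5), this controls the noise uniformly in $\theta$. In particular, $L_T=TF_T+o(T)$ uniformly on $\Theta$, where
$$
F_T(\theta)=\frac1T\sum_{t\le T}\langle\tilde\lambda_t,D(\theta)\rangle.
$$

**Lemma 5.2 (Laplace principle).** *Let $a>0$, and let $B\subset\Theta$ be a Borel set of positive volume. For any sampling rule, almost surely,*
$$
-\frac1{aT}\log\int_Be^{-aL_T(\theta)}\,d\theta=\min_{\operatorname{supp}B}F_T+o(1).
$$

The minimum does not depend on $a$. This lets us pass from the sampler, which has $a=\eta$, to the posterior, which has $a=1$.

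**Lemma 5.3 (Consistency).** *For BLFAIPS on a nondegenerate instance, almost surely $\hat z_t=z^*$ for all large $t$, and $g_t=2D(\theta_t)+o(1)$.*

The gains are therefore bounded along almost every path, and the following deterministic lemma applies to them.

**Lemma 5.4 (Max-learner).** *For every bounded sequence of gains, the weights (2) satisfy:*

*(a) $\sum_{t\le T}\langle\lambda_t,g_t\rangle\ge\max_xG_{T,x}-o(T)$;*

*(b) $\lambda_{t+1}-\lambda_t\to0$.*

Part (a) is due to de Rooij et al. (2014). Part (b) is the slow movement that makes the last lemma possible.

**Lemma 5.5 (Min-learner).** *Suppose the instance is nondegenerate and $\overline\Theta_{z^*}$ has positive volume. Put*
$$
\Phi_t=-\frac1\eta\log\int_{\overline\Theta_{z^*}}e^{-\eta L_t(\theta)}\,d\theta.
$$
*Then BLFAIPS almost surely satisfies $\sum_{t\le T}\langle\lambda_t,D(\theta_t)\rangle\le\Phi_T+o(T)$.*

**Proof of Theorems 4.1 and 4.2.** A final draw outside $\overline\Theta_{z^*}$ yields the output $z^*$. Apart from reward ties, which have volume zero, a draw inside $\overline\Theta_{z^*}$ yields either another arm or a uniformly random arm. Hence
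$$
\tfrac12\,p_{T+1}(\overline\Theta_{z^*})\le P_T\le p_{T+1}(\overline\Theta_{z^*})=\frac{\int_{\overline\Theta_{z^*}}e^{-L_T}}{\int_\Theta e^{-L_T}}.
$$
If $\overline\Theta_{z^*}$ has volume zero, then $P_T=0$ and $\Gamma_*=\infty$, and both theorems hold. Otherwise, apply Lemma 5.2 with $a=1$ to both integrals. The denominator has exponent zero, because $F_T\ge0$, $F_T(\theta^*)=0$ and $\theta^*\in\operatorname{supp}\Theta$. Thus
$$
-\frac1T\log P_T=\min_SF_T+o(1). \tag{6}
$$
Since $\min_SF_T\le\Gamma_*$ by definition, Theorem 4.1 follows.

On a degenerate instance $\Gamma=0$, and (3) is trivial. It remains to prove (4), which implies (3). By Lemma 5.3, almost surely $\theta_t\in S$ for all large $t$. For each $w\in\Delta_{\mathcal X}$,
$$
\begin{aligned}
T\min_SF_T&=\Phi_T+o(T)&&\text{(Lemma 5.2 with }a=\eta)\\
&\ge\sum_{t\le T}\langle\lambda_t,D(\theta_t)\rangle-o(T)&&\text{(Lemma 5.5)}\\
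&\ge\sum_{t\le T}\langle w,D(\theta_t)\rangle-o(T)&&\text{(Lemmas 5.3 and 5.4(a))}\\
&\ge T\min_{\theta\in S}\langle w,D(\theta)\rangle-o(T).
\end{aligned}
$$
Divide by $T$, take the lower limit, and then take the supremum over $w$. This gives $\liminf_T\min_SF_T\ge\Gamma_*$. Together with (6) and Theorem 4.1, it proves (4). ∎

## 6 Conclusion and Future Work

The optimality of BLFAIPS follows from the slow movement of its max-learner. Against such an opponent the posterior sampler has sublinear regret at every constant learning rate, so inflating the posterior is unnecessary for the exponent. Our argument is asymptotic and gives no finite-budget bound. It also uses the compactness of $\Theta$. Finite-budget bounds and unbounded parameter sets are natural next questions.

## Appendix A. Proofs of the Lemmas

We use the martingale strong law in the following form. If $(U_t)$ are martingale differences with $\sup_t\mathbb E|U_t|^2<\infty$, then
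$$
\sum_{t\le T}U_t=o(T^{3/4})\quad\text{almost surely}. \tag{7}
$$
Indeed, the martingale $\sum_{t\le T}t^{-3/4}U_t$ is bounded in $L^2$, so it converges, and Kronecker's lemma gives (7).

### A.1 Proof of Lemma 5.1

The increments of $M_t$ have conditional second moments at most
$$
c^2=1+(\sigma^{-2}+\gamma^{-2})\max_{x\in\mathcal X}|x|^2.
$$
The first claim is therefore (7).

Put $R_t=|M_t-M_{t-h}|$. By orthogonality of the increments, $\mathbb E[R_t^2\mid\mathcal F_{t-h}]\le c^2h$, and so $\mathbb E[R_t\mid\mathcal F_{t-h}]\le c\sqrt h$. Along each residue class of $t$ modulo $h$, the variables $R_t-\mathbb E[R_t\mid\mathcal F_{t-h}]$ are martingale differences with bounded second moments. Apply (7) to each of the $h$ classes and add. ∎

### A.2 Proof of Lemma 5.2

Since $L_T=TF_T+o(T)$ uniformly on $\Theta$, we may replace $L_T$ by $TF_T$. The functions $F_T$ are convex combinations of the polynomials $D_x$, so they have a common Lipschitz constant $\ell$ on $\Theta$. Put $f_T=\min_{\operatorname{supp}B}F_T$.

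Fix $\rho>0$, and cover $\operatorname{supp}B$ by finitely many open balls of radius $\rho$ centered in it. Each ball meets $B$ in volume at least some $\nu>0$, which does not depend on $T$. One of the balls contains a point of $\operatorname{supp}B$ where $F_T=f_T$. Therefore
$$
\nu\,e^{-aT(f_T+2\ell\rho)}\le\int_Be^{-aTF_T}\le\operatorname{vol}(B)\,e^{-aTf_T}.
$$
Take logarithms, divide by $aT$, and let $T\to\infty$ and then $\rho\to0$. ∎

### A.3 Proof of Lemma 5.3

By Lemma 5.1, the number of pulls of $x$ in the first $t$ rounds is
$$
\sum_{s\le t}\tilde\lambda_{s,x}+o(t^{3/4})\ge\lambda_x^G\,t^{3/4}-o(t^{3/4}).
$$
Hence $V_t\succeq\frac12t^{3/4}A(\lambda^G)$ for large $t$. The matrix $V_t$ preserves $H=\operatorname{span}\mathcal X$, and $A(\lambda^G)$ is positive definite on $H$. For every $y\in H$, a second use of Lemma 5.1 gives
$$
\langle y,\hat\theta^{\mathrm r}_{t+1}-\theta^{\mathrm r}\rangle=\Big\langle V_t^{-1}y,\ \sum_{s\le t}\epsilon_sX_s-\theta^{\mathrm r}\Big\rangle=O(t^{-3/4})\cdot o(t^{3/4})\to0.
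$$
The same holds for the cost. Since $\theta_t$ stays in the bounded set $\Theta$, taking $y\in\mathcal X$ gives $g_t=2D(\theta_t)+o(1)$.

Let $\Pi$ be the orthogonal projection onto $H\times H$. Because $\mathcal Z\subset H$, the parameters $\hat\theta_t$ and $\theta^*+\Pi(\hat\theta_t-\theta^*)$ give every testing arm the same reward and cost. The latter parameter tends to $\theta^*$. By nondegeneracy it eventually lies outside $\mathrm{Alt}(z^*)$, and then $\hat z_t=z^*$. ∎

### A.4 Proof of Lemma 5.4

If $\Delta_t=0$ for all $t$, then every $g_t$ has equal coordinates and every $\lambda_t$ is uniform, so both claims hold. Otherwise choose $t_0$ with $\Delta_{t_0-1}>0$, and consider only $t\ge t_0$. The rates $a_t$ are then finite and nonincreasing.

First, $\delta_t\to0$. This is clear if $\Delta_t$ is bounded. If it is unbounded, then $a_t\to0$, and Hoeffding's lemma gives $\delta_t\le a_tb^2/8$, where $b$ bounds the range of the gains. Consequently,
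$$
\Delta_T=o(T),\qquad a_t\delta_t\to0,\qquad r_t:=\frac{a_{t+1}}{a_t}=1-\frac{\delta_t}{\Delta_t}\to1.
$$

(a) We follow de Rooij et al. (2014). By the power mean inequality,
$$
\Psi_t(a)=\frac1a\log\Big(\frac1K\sum_xe^{aG_{t,x}}\Big)
$$
is nondecreasing in $a>0$. Thus (2) gives
$$
\langle\lambda_t,g_t\rangle+\delta_t=\Psi_t(a_t)-\Psi_{t-1}(a_t)\ge\Psi_t(a_{t+1})-\Psi_{t-1}(a_t).
$$
Sum over $t_0\le t\le T$, and use $\Psi_T(a_{T+1})\ge\max_xG_{T,x}-\Delta_T$. The result is
$$
\sum_{t\le T}\langle\lambda_t,g_t\rangle\ge\max_xG_{T,x}-2\Delta_T-O(1).
$$

(b) Define $\lambda_t^+\in\Delta_{\mathcal X}$ by $\lambda^+_{t,x}\propto\lambda_{t,x}e^{a_tg_{t,x}}$. By (2), $\mathrm{KL}(\lambda_t\|\lambda_t^+)=a_t\delta_t\to0$. Pinsker's inequality gives $\lambda_t^+-\lambda_t\to0$.

Next, $\lambda_{t+1}=N(\lambda_t^+,r_t)$, where $N(\lambda,r)_x=\lambda_x^r/\sum_{x'}\lambda_{x'}^r$. The map $N$ is uniformly continuous on the compact set $\Delta_{\mathcal X}\times[\frac12,1]$, and $N(\lambda,1)=\lambda$. Since $r_t\to1$, we also have $\lambda_{t+1}-\lambda_t^+\to0$. ∎

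### A.5 Proof of Lemma 5.5

Let $q_t=e^{\eta(\Phi_t-L_t)}$, a probability density on $\overline\Theta_{z^*}$, and put $m_t=\mathbb E_{\theta\sim q_t}\langle\lambda_{t+1},D(\theta)\rangle$. By Lemma 5.3, for all large $t$ the conditional density of $\theta_{t+1}$ given $\mathcal F_t$ is $q_t$. The variables $\langle\lambda_t,D(\theta_t)\rangle$ are uniformly bounded. Applying (7) to their differences from their conditional means gives
$$
\sum_{t\le T}\langle\lambda_t,D(\theta_t)\rangle=\sum_{t\le T}m_t+o(T). \tag{8}
$$

Fix an integer $h\ge1$. For $t\ge h$, Jensen's inequality bounds the loss of $q_t$ on the *previous* $h$ rounds:
$$
\mathbb E_{q_t}[L_t-L_{t-h}]\le\frac1\eta\log\mathbb E_{q_t}\,e^{\eta(L_t-L_{t-h})}=\Phi_t-\Phi_{t-h}. \tag{9}
$$
Those rounds resemble the next one. Indeed, Lemma 5.4(b) and $\tilde\lambda_s-\lambda_s\to0$ give
$$
\max_{t-h<s\le t}|\tilde\lambda_s-\lambda_{t+1}|\to0\qquad(t\to\infty).
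$$
By (5), therefore, uniformly on $\Theta$,
$$
L_t-L_{t-h}\ge h\langle\lambda_{t+1},D\rangle-C|M_t-M_{t-h}|-o(1).
$$
Inserting this in (9) yields
$$
h\,m_t\le\Phi_t-\Phi_{t-h}+C|M_t-M_{t-h}|+o(1).
$$

Now sum over $h\le t\le T$. The differences of $\Phi$ telescope to $\sum_{j=0}^{h-1}(\Phi_{T-j}-\Phi_j)$. This equals $h\Phi_T+o(T)$, because (5) and Lemma 5.1 give
$$
|\Phi_T-\Phi_{T-j}|\le\max_\Theta|L_T-L_{T-j}|=o(T)\qquad(0\le j<h).
$$
Lemma 5.1 also bounds the sum of the noise terms. After division by $hT$, we obtain
$$
\limsup_{T\to\infty}\frac1T\Big(\sum_{t\le T}m_t-\Phi_T\Big)\le\frac{cC}{\sqrt h}.
$$
The left side does not depend on $h$. Let $h\to\infty$ and use (8). ∎

## Appendix B. Assumption 2.3 Cannot Be Omitted

Take $d=1$, $\sigma=\gamma=1$, $\mathcal X=\mathcal Z=\{-1,1\}$, $\tau=2$, and
$$
\Theta^{\mathrm r}=[-2,-1]\cup\{1\}\cup[4,5],\qquad\Theta^{\mathrm c}=[-1,1],\qquad\theta^*=(1,0).
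$$
Assumptions 2.1 and 2.2 hold, with $z^*=1$. Both training arms have $D_x(u,v)=\frac12\big((u-1)^2+v^2\big)$, so $\Gamma=\frac12$.

The posterior is carried by two rectangles. On $[-2,-1]\times\Theta^{\mathrm c}$ the recommendation is wrong, and on $[4,5]\times\Theta^{\mathrm c}$ it is right. By Lemma 5.2, whose proof does not use Assumption 2.3, the integrals of $e^{-L_T}$ over these rectangles are $e^{-2T+o(T)}$ and $e^{-9T/2+o(T)}$, respectively. Hence $P_T\to1$ almost surely under every sampling rule, and (3) fails.
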